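\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Robust Covers: Making Any Convex Hull $\gamma$-Robust at a Cost of $4\gamma$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite set is $\gamma$-robust if each of its points is at distance at least $\gamma$ from the convex hull of the others. Robustness of the vertices is the hypothesis under which the All Vertex Triangle Algorithm (AVTA) solves the irredundancy problem. We ask whether an arbitrary set can be made robust by discarding points, without losing much of its hull. First, we prove that every finite set $S$, in any dimension and any norm, has a $\gamma$-robust subset whose hull is within $4\gamma$ of every point of $S$. In Euclidean space such a subset is found, up to an arbitrarily small loss, by AVTA followed by one backward pass. We then show that the constant $4$ cannot be replaced by $2.03$, and that deciding whether a given set admits a fixed constant in $[1,2)$ is NP-hard. Next, if $S$ has a $\gamma$-robust subset with error $\eps<\gamma/14$, we find in polynomial time a subset of the same size with error at most $4\eps$. This tolerates noise linear in the robustness, where the earlier guarantees for this setting require it to be quadratic. Finally, the largest size of a $\gamma$-robust subset bounds the number of points needed to approximate the hull within $2\gamma$. For general norms this factor $2$ is optimal.
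\end{abstract}

\section{Introduction}

Given a set $S=\{v_1,\dots,v_n\}\subset\mathbb{R}^m$, the \emph{irredundancy problem} asks for the vertices of $\conv(S)$. Kalantari and Zhang \cite{KZ} solve it with AVTA \cite{AKZ}, using the Triangle Algorithm (TA) \cite{K15} or its spherical version as a membership oracle. They assume that the vertices form a \emph{$\gamma$-robust} set: each is at distance at least $\gamma$ from the hull of the others. They set aside inputs such as a fine net of the sphere, in which no single vertex matters, and observe that such inputs call for a good subset of the vertices. This suggests the following question.

\begin{quote}
\emph{Does every finite set have a $\gamma$-robust subset whose convex hull is within $C\gamma$ of the whole set, where $C$ is an absolute constant?}
\end{quote}

Such a subset is to convex hulls what a net is to metric spaces: it is both a packing and a covering. The usual constructions of nets do not produce one. If we add only points that are far from the current hull, a later point can make an earlier one redundant. If we repeatedly delete points that are within $\gamma$ of the hull of the rest, the errors accumulate. For example, take points on a circle with consecutive distances less than $\gamma$. Deleting them in cyclic order leaves a single point. When convex hulls are replaced by linear spans, maximizing a volume solves the problem, as in rank-revealing factorizations \cite{GE}. That argument uses the formula ``base times height'', which has no counterpart for convex hulls.

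Earlier work on approximate hulls controls the error and the number of points. On an arbitrary input, AVTA returns vertices whose hull has a prescribed error \cite{AKZ}. Blum, Har-Peled and Raichel \cite{BHR} give a dimension-free bicriteria approximation to the smallest such set. Neither result makes the output robust. Packing and covering arguments with Macbeath regions \cite{AFM} give economical approximations, with constants that depend on the dimension. Robustness itself is usually an assumption. Arora, Ge, Kannan and Moitra \cite{AGKM} assume it for separable nonnegative matrix factorization. For normalized data with robustness $\gamma$, they need noise $\eps=O(\gamma^2)$ and obtain reconstruction error $O(\eps/\gamma)$. The soft convex hull procedure of Bhattacharyya, Kannan and Kumar \cite{BKK} assumes that a robust approximating subset exists, and their guarantee for latent polytopes also needs noise quadratic in the separation. The perturbation analysis in \cite{AKZ} allows linear noise, but requires each vertex to be far from the hull of \emph{all} other input points. We have not found the existence question in the literature.

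The closest result in method comes from graph theory. Chv\'atal and Lov\'asz \cite{CL} proved that every digraph has an independent set that can be reached from every vertex in at most two steps. Their algorithm makes a forward pass and then a backward pass, and we borrow this plan. A two-pass argument with a threshold of one half also appears in majority colourings of digraphs \cite{KOSZW}. The difficulty with hulls is that a point can be made redundant by earlier and later points jointly. We show that the rule by which AVTA chooses a new vertex keeps the share of the earlier points below one half.

This article makes four contributions. First, we answer the question with $C=4$ in every normed space, and give an algorithm whose operation count has the same form as that of AVTA. Second, we prove that $C$ must exceed $2.03$ in Euclidean space, so the constant $2$ of Chv\'atal and Lov\'asz does not carry over. We do not determine the best constant. Third, we recover a robust approximating subset, with the correct number of points, whenever its error is a small constant fraction of its robustness. Fourth, we prove packing--covering inequalities for convex hulls that involve neither $n$ nor $m$.

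Section 2 fixes the notation and reviews the TA and AVTA. Section 3 proves the existence theorem, and Section 4 gives the algorithm. Section 5 contains the lower bounds. Sections 6 and 7 treat recovery and the packing--covering inequalities. Section 8 lists open problems.

\section{A Summary of Robustness, the Triangle Algorithm and AVTA}

The norm is Euclidean in Theorem \ref{avta}, Lemma \ref{test} and Sections 4 and 5. Elsewhere it is arbitrary. Let $U$ be the unit ball of the dual norm, and let $R$ be the diameter of $S$. For a finite set $T$ write
\[
d(x,T)=\min\{\|x-y\|: y\in\conv(T)\},\qquad d(x,\emptyset)=\infty .
\]
For nonempty $T$ the minimax theorem gives
\begin{equation}\label{dual}
d(x,T)=\max_{u\in U}\ \min_{t\in T}\ u^T(x-t).
\end{equation}
The function $d(\cdot,T)$ is convex, and $d(x,T)\le\|x-y\|+d(y,T)$. Hence, for every nonempty finite set $A$,
\begin{equation}\label{tri}
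d(x,T)\le d(x,A)+\max_{a\in A}d(a,T).
\end{equation}

\begin{definition}
A set $T$ is \emph{$\gamma$-robust} if $d(t,T\setminus\{t\})\ge\gamma$ for every $t\in T$. A subset $T\subseteq S$ is an \emph{$\eps$-cover} of $S$ if $d(v,T)\le\eps$ for every $v\in S$.
\end{definition}

AVTA keeps a list of vertices and tests input points against its hull. When a test returns a separating direction, AVTA appends a vertex that is farthest in that direction. We quote its complexity for comparison.

\begin{thm}[\cite{AKZ}]\label{avta}
Given $t\in(0,1)$, AVTA computes a $tR$-cover consisting of $K$ vertices in $O(nK(m+t^{-2}))$ operations. \qed
\end{thm}

A witness of the TA determines a distance only to within a factor of two. To obtain constants close to $4$ we use a sharper stopping rule. The iteration and its analysis are standard \cite{Gil,K15}.

\begin{lemma}\label{test}
Let $A\ne\emptyset$ be finite, let $A\cup\{p\}$ have diameter at most $\Delta$, and let $r>0$ and $\kappa\in(0,1]$. There is a procedure $\mathrm{Test}(p,A,r)$ that takes $O(1+\Delta^2/(\kappa r)^2)$ iterations and returns one of two answers:
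\begin{itemize}
\item \emph{near}, with a point $p'\in\conv(A)$ such that $\|p-p'\|<(1+\kappa)r$;
\item \emph{far}, with a unit vector $u$ such that $u^T(p-a)>r$ for all $a\in A$.
\end{itemize}
Given the inner products among the points of $A\cup\{p\}$, an iteration costs $O(|A|)$ operations.
\end{lemma}

\begin{proof}
Start with any $p'\in A$ and put $\delta=\|p-p'\|$. If $\delta<(1+\kappa)r$, return \emph{near}. Otherwise let $u=(p-p')/\delta$, and let $v$ maximize $u^Tv$ over $A$. If $u^T(p-v)>r$, return \emph{far}. In the remaining case
\[
u^T(v-p')\ge\delta-r\ge\kappa\delta/2 .
\]
Replace $p'$ by the point of the segment $p'v$ nearest to $p$, and repeat. Comparing with the step length $\kappa\delta^2/(2\Delta^2)\le1$ shows that the new squared distance is at most $\delta^2(1-\kappa^2\delta^2/(4\Delta^2))$. So each iteration increases $1/\delta^2$ by at least $\kappa^2/(4\Delta^2)$. The procedure has stopped by the time $1/\delta^2\ge1/r^2$.

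As in \cite{AKZ}, we store $p'$ by its convex coefficients, together with $\|p'\|^2$ and the inner products of $p'$ with $A\cup\{p\}$. These are updated in $O(|A|)$ operations.
\end{proof}

\section{Existence of Robust Covers}

We first isolate the property of the list built by AVTA that we need.

\begin{definition}
A list $t_1,\dots,t_K$ is \emph{$r$-exposed} if for each $j\ge2$ there is $u_j\in U$ such that
\begin{equation}\label{exposed}
u_j^T(t_j-t_i)\ge r\quad\text{for } i<j,\qquad
u_j^T(t_j-t_i)\ge 0\quad\text{for } i>j .
\end{equation}
\end{definition}

\begin{lemma}[Forward pass]\label{forward}
For every $r>0$ there is an $r$-exposed list $L$ of vertices of $\conv(S)$ such that $d(v,L)<r$ for all $v\in S$.
\end{lemma}

\begin{proof}
Let $t_1$ be any vertex. Suppose that $t_1,\dots,t_{j-1}$ have been chosen and that some $v\in S$ is at distance at least $r$ from their hull. By (\ref{dual}) there is $u_j\in U$ with $u_j^T(v-t_i)\ge r$ for all $i<j$. Let $t_j$ be a vertex maximizing $u_j^Tx$ over $\conv(S)$. Then (\ref{exposed}) holds, whatever points are chosen later. The chosen points are distinct, so the process stops.
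\end{proof}

\begin{lemma}[Backward pass]\label{backward}
Let $t_1,\dots,t_K$ be $2\gamma$-exposed. Examine the points in the order $t_K,\dots,t_1$ and delete some of them. Suppose that a point is deleted only if its distance from the hull of the other points still present is less than $\gamma$. Then the set $T$ of survivors satisfies $d(t_j,T)<2\gamma$ for all $j$.
\end{lemma}

\begin{proof}
The last remaining point cannot be deleted, so $T\neq\emptyset$. We use induction on $j$, in increasing order. The claim is clear if $t_j\in T$.

Otherwise, when $t_j$ was deleted, there was a convex combination $y=\sum_{i\ne j}\lambda_it_i$ of points still present with $\|t_j-y\|<\gamma$. Every $t_i$ with $i>j$ and $\lambda_i>0$ had already been examined, and so belongs to $T$. Put $\lambda=\sum_{i<j}\lambda_i$. If $j=1$ then $\lambda=0$. If $j\ge2$, then (\ref{exposed}) gives
\[
2\gamma\lambda\le u_j^T(t_j-y)\le\|t_j-y\|<\gamma .
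\]
In both cases $\lambda<1/2$. By convexity and the induction hypothesis,
\[
d(t_j,T)\le\|t_j-y\|+\sum_{i\neq j}\lambda_i\,d(t_i,T)<\gamma+2\gamma\lambda<2\gamma .\qedhere
\]
\end{proof}

\begin{thm}[Robust Cover Theorem]\label{main}
Let $S$ be a nonempty finite subset of $\mathbb{R}^m$, with any norm, and let $\gamma>0$. There is a $\gamma$-robust set $T$ of vertices of $\conv(S)$ such that $d(v,T)<4\gamma$ for all $v\in S$.
\end{thm}

\begin{proof}
Take the list $L$ of Lemma \ref{forward} with $r=2\gamma$. Run the backward pass, deleting whenever this is permitted. When a survivor was examined, it was at distance at least $\gamma$ from the hull of a set containing all the other survivors. Hence $T$ is $\gamma$-robust. By (\ref{tri}) and Lemma \ref{backward}, $d(v,T)<2\gamma+2\gamma$ for all $v\in S$.
\end{proof}

The symmetry of the norm played no role. This gives a version for pruning a maximum of linear functions on an arbitrary convex domain.

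\begin{cor}
Let $U\subset\mathbb{R}^m$ be any nonempty compact convex set and let $\gamma>0$. Every nonempty finite $S\subset\mathbb{R}^m$ has a subset $T$ such that
\begin{itemize}
\item[(i)] for each $t\in T$ there is $u\in U$ with $u^Tt\ge u^Tt'+\gamma$ for all $t'\in T\setminus\{t\}$;
\item[(ii)] $\max_{t\in T}u^Tt>\max_{v\in S}u^Tv-4\gamma$ for all $u\in U$.
\end{itemize}
\end{cor}

\begin{proof}
Replace $\|x\|$ by the sublinear function $\max_{u\in U}u^Tx$. Then (\ref{dual}) and (\ref{tri}) still hold, $d(\cdot,T)$ is convex and satisfies the same triangle inequality, and $d(t,T)\le0$ for $t\in T$. The three proofs above use nothing else. Now apply (\ref{dual}) to the conclusion of Theorem \ref{main}.
\end{proof}

\section{Pruned-AVTA and its Complexity}

We now carry out both passes with the approximate oracle of Lemma \ref{test}.

\subsection{Algorithm Description}

\begin{algorithm}[H]
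\caption{Pruned-AVTA ($S$, $\gamma>0$, $\eps\in(0,1)$)}
\textbf{Step 0.} Set $\kappa=\eps/8$ and $r=2(1+\kappa)\gamma$. Let $L$ consist of the lexicographically largest point of $S$.

\textbf{Step 1.} For each $v\in S$ in turn, call $\mathrm{Test}(v,L,r)$ until it returns \emph{near}. Each time it returns \emph{far} with a vector $u$, append to $L$ the lexicographically largest maximizer of $u^Tx$ over $S$.

\textbf{Step 2.} Write $L=(t_1,\dots,t_K)$ and set $T=L$. For $j=K,\dots,1$, delete $t_j$ from $T$ if $|T|>1$ and $\mathrm{Test}(t_j,T\setminus\{t_j\},\gamma)$ returns \emph{near}.

\textbf{Step 3.} Output $T$.
\end{algorithm}

\begin{thm}
Pruned-AVTA outputs a $\gamma$-robust $(4+\eps)\gamma$-cover consisting of vertices of $\conv(S)$. If $K$ is the length of $L$ after Step 1, the number of operations is
\[
O\Big(nK\Big(m+\frac{R^2}{\eps^2\gamma^2}\Big)\Big).
\]
\end{thm}

\begin{proof}
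Put $\gamma'=(1+\kappa)\gamma$. As in Lemma \ref{forward}, $L$ is a $2\gamma'$-exposed list of vertices. After Step 1, $d(v,L)<2(1+\kappa)\gamma'$ for all $v\in S$. Step 2 deletes only points at distance less than $\gamma'$ from the hull of the others, so Lemma \ref{backward} applies with $\gamma'$. By (\ref{tri}), the error of $T$ is less than
\[
(4+2\kappa)(1+\kappa)\gamma\le(4+8\kappa)\gamma=(4+\eps)\gamma .
\]
If $|T|>1$, every survivor received the answer \emph{far} against a set containing the other survivors. So $T$ is $\gamma$-robust.

There are at most $n+2K\le3n$ tests. Each takes $O(1+R^2/(\eps\gamma)^2)$ iterations of cost $O(K)$. Each of the $K$ insertions costs $O(nm)$ operations, which covers forming $u$, finding the maximizer, and computing its inner products with $S$.
\end{proof}

\section{Lower Bounds for Robust Covers}

We first show that Euclidean point sets can realize any prescribed pattern of approximate redundancies.

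\begin{definition}
Let $V$ be a finite set. A \emph{rule} is a pair $(v,P)$, where $v\in V$ is the \emph{head} and $P$ is a probability vector on $V\setminus\{v\}$. Given a family $\mathcal R$ of rules, a function $\phi:V\to[0,3]$ is \emph{admissible} if
\[
\phi(v)\le1+\sum_wP_w\phi(w)\qquad\text{for all }(v,P)\in\mathcal R .
\]
\end{definition}

\begin{lemma}\label{realize}
Let $1<\gamma<2$. For any $V$ and any finite nonempty $\mathcal R$, there is a Euclidean set $S=\{x_v:v\in V\}\cup Z$, with $|Z|=|\mathcal R|$, that has the following properties. Write $S_W=\{x_w:w\in W\}\cup Z$ for $W\subseteq V$.
\begin{itemize}
\item[(i)] $d(z,S\setminus\{z\})\ge5$ for every $z\in Z$.
\item[(ii)] If $(v,P)\in\mathcal R$ and $W$ contains the support of $P$, then $d(x_v,S_W)<\gamma$.
\item[(iii)] If $\phi$ is admissible and vanishes on $W$, then $d(x_v,S_W)\ge\phi(v)/\gamma$ for all $v\in V$.
\end{itemize}
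\end{lemma}

\begin{proof}
Take orthonormal vectors $e_0$, $e_v$ for $v\in V$, and $e_\rho$ for $\rho\in\mathcal R$. Put $\xi=(\gamma-1)/9$, $M=3|V|/\xi$ and $x_v=Me_v$. For $\rho=(v,P)$ let $\bar x_\rho=\sum_wP_wx_w$ and
\[
z_\rho=\bar x_\rho+\xi^{-1}(x_v-\bar x_\rho-e_0)-3e_0+5e_\rho .
\]
Let $Z=\{z_\rho:\rho\in\mathcal R\}$.

(i): The point $z_\rho$ has $e_\rho$-coordinate $5$, and every other point has $e_\rho$-coordinate $0$.

(ii): We have $x_v-(1-\xi)\bar x_\rho-\xi z_\rho=(1+3\xi)e_0-5\xi e_\rho$. This vector has norm at most $1+8\xi<\gamma$.

(iii): Let $u=e_0+M^{-1}\sum_v\phi(v)e_v$. Then $\|u\|\le1+\xi\le\gamma$ and $u^Tx_v=\phi(v)$. For $\rho=(v,P)$, put $\bar\phi=\sum_wP_w\phi(w)\le3$. Admissibility gives
\[
u^Tz_\rho=\bar\phi+\xi^{-1}(\phi(v)-\bar\phi-1)-3\le0 .
\]
Thus $u^Tx\le0$ on $S_W$, and (\ref{dual}) applied to $u/\gamma$ proves the claim.
\end{proof}

Rules whose support is a single point are the arcs of a digraph, and for these the theorem of Chv\'atal and Lov\'asz rules out an obstruction above $2$. Averages give a stronger obstruction.

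\begin{thm}\label{lower}
There are $\gamma>0$ and a set of $36$ points in Euclidean space that has no $\gamma$-robust $2.03\gamma$-cover.
\end{thm}

\begin{proof}
Let $V=\mathbb Z_3\times\mathbb Z_3$, divided into the groups $V_i=\{i\}\times\mathbb Z_3$. For all $i,j,l\in\mathbb Z_3$ take the rule with head $(i,j)$ and weights
\[
\tfrac{56}{70}\ \text{on }(i,j+1),\qquad
\tfrac{9}{70}\ \text{on }(i-1,l),\qquad
\tfrac{5}{70}\ \text{on }(i-1,l+1).
\]
There are $27$ rules. Apply Lemma \ref{realize} with $\gamma=1.0001$, and suppose that $T$ is a $\gamma$-robust $2.03\gamma$-cover. By (i), $T=S_W$ for some $W\subseteq V$. By (ii), $W$ does not contain both the head and the support of any rule.

Any two elements of $\mathbb Z_3$ are consecutive. So if $W$ had at least two elements in each of two groups, it would contain the head and support of a rule. Hence there are two groups in each of which $W$ has at most one element. The family of rules is invariant under shifting the group index, and under rotating each group separately. We may therefore assume
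\[
W\cap V_0\subseteq\{(0,0)\},\qquad W\cap V_1\subseteq\{(1,0)\}.
\]
Define $\phi$ to be zero except for
\[
\phi(0,2)=1,\qquad \phi(0,1)=\tfrac95,\qquad
\phi(1,2)=\tfrac{79}{70},\qquad \phi(1,1)=\tfrac{711}{350}.
\]
Then $\phi$ vanishes on $W$. We check that it is admissible. Rules whose head has value zero are satisfied. Rules with head $(0,2)$ or $(0,1)$ are satisfied because $1\le1$ and $\frac95=1+\frac{56}{70}$. For a head in $V_1$, the two points of $V_0$ contribute
\[
\tfrac5{70}\cdot\tfrac95,\qquad
\tfrac9{70}\cdot\tfrac95+\tfrac5{70},\qquad
\tfrac9{70}
\]
for $l=0,1,2$ respectively. Each of these is at least $\frac9{70}$. The remaining rules are then satisfied because
\[
\tfrac{79}{70}=1+\tfrac9{70},\qquad
\tfrac{711}{350}=1+\tfrac{56}{70}\cdot\tfrac{79}{70}+\tfrac9{70}.
\]
By (iii), $d(x_{(1,1)},T)\ge711/(350\gamma)>2.03\gamma$, a contradiction.
\end{proof}

\begin{thm}\label{hard}
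Fix $C\in[1,2)$. Given a rational Euclidean set $S$ and a rational $\gamma>0$, it is NP-hard to decide whether $S$ has a $\gamma$-robust $C\gamma$-cover.
\end{thm}

\begin{proof}
A \emph{kernel} of a loopless digraph is an independent set into which every other vertex has an arc. Deciding whether a kernel exists is NP-complete \cite{Chv}. Given a digraph on $V$ with at least one arc, take for each arc $v\to w$ the rule with head $v$ and all its weight on $w$. Apply Lemma \ref{realize} with a fixed rational $\gamma>1$ such that $C\gamma^2<2$. The construction takes polynomial time.

For $W\subseteq V$, let $\phi_W$ equal $0$ on $W$, $1$ on the other vertices that have an arc into $W$, and $2$ elsewhere. This function is admissible.

If $W$ is a kernel, then $S_W$ is a $\gamma$-cover by (ii). It is $\gamma$-robust by (i) and (iii), since $\phi_{W\setminus\{v\}}(v)=2$ for $v\in W$ and $2/\gamma>\gamma$. Conversely, by (i) any $\gamma$-robust $C\gamma$-cover has the form $S_W$. The set $W$ is independent by (ii). Since $2/\gamma>C\gamma$, (iii) shows that $\phi_W$ never equals $2$. So $W$ is a kernel.
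\end{proof}

\section{Recovering a Robust Cover from Noisy Data}

When $S$ is a perturbation of a set with robust vertices, it has a cover whose robustness is much larger than its error. We show how to find such a cover. The plan is that of \cite{AGKM}: identify ``loners'', group them, and keep one from each group. There, the neighbourhood of a point $s$ is a ball. We use instead the copy of $\conv(S)$ shrunk by one half towards $s$, enlarged by $\eps$. This change removes the quadratic condition on the noise.

For $s,t\in S$ write $t\to s$ if $d(2t-s,S)\le2\eps$. Equivalently,
\begin{equation}\label{arc}
\|t-\tfrac12s-\tfrac12y\|\le\eps\quad\text{for some }y\in\conv(S).
\end{equation}
In particular $s\to s$. Call $s$ a \emph{loner} if $d(s,\{t\in S:t\not\to s\})>\eps$.

\begin{algorithm}[H]
\caption{Robust-Recovery ($S$, $\eps>0$)}
\textbf{Step 0.} Decide $t\to s$ for all $s,t\in S$, and determine the loners.

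\textbf{Step 1.} Form the graph on the loners in which $s$ and $t$ are adjacent if $s\to t$ or $t\to s$.

\textbf{Step 2.} Output one point from each connected component.
\end{algorithm}

The algorithm makes $n^2+n$ distance comparisons. For rational Euclidean data these are convex quadratic programs, so it runs in polynomial time \cite{KTK}.

\begin{thm}\label{recover}
Suppose that $S$ has a $\gamma$-robust $\eps$-cover $W=\{w_1,\dots,w_k\}$ with $\gamma>14\eps$. Then Robust-Recovery, given only $S$ and $\eps$, outputs exactly $k$ points. They form a $(\gamma-8\eps)$-robust $4\eps$-cover $T=\{t_1,\dots,t_k\}$, and can be numbered so that
\[
\|t_i-w_i\|\le\eps+4\eps R/\gamma .
\]
\end{thm}

\begin{proof}
For each $s\in S$ fix convex coefficients $q_{sj}$ with $\|s-\sum_jq_{sj}w_j\|\le\eps$. By (\ref{dual}), choose $u_i\in U$ with $u_i^T(w_i-w_j)\ge\gamma$ for all $j\ne i$. Put $g_i(x)=u_i^T(w_i-x)$. Then
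\begin{equation}\label{g}
g_i(s)\ge(1-q_{si})\gamma-\eps\qquad(s\in S).
\end{equation}
In particular $g_i\ge-\eps$ on $\conv(S)$. Applying $g_i$ to (\ref{arc}) gives
\begin{equation}\label{garc}
t\to s\quad\Longrightarrow\quad g_i(s)\le2g_i(t)+3\eps .
\end{equation}

\emph{Each $w_i$ is a loner.} If $q_{ti}\ge1/2$, then (\ref{arc}) holds with $s=w_i$, so $t\to w_i$. By (\ref{g}), every $t$ with $t\not\to w_i$ therefore satisfies $g_i(t)>\gamma/2-\eps>\eps$. By (\ref{dual}), the hull of these points is more than $\eps$ from $w_i$.

\emph{Each loner $s$ has exactly one index $i$ with $w_i\to s$.} If it had none, the set $\{t:t\not\to s\}$ would contain $W$, whose hull is within $\eps$ of $s$. Now let $w_i\to s$. Since $g_i(w_i)=0$, (\ref{garc}) and (\ref{g}) give
\begin{equation}\label{own}
g_i(s)\le3\eps,\qquad 1-q_{si}\le4\eps/\gamma .
\end{equation}
For $j\neq i$ it follows that $q_{sj}\le4\eps/\gamma$, and so
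\begin{equation}\label{other}
g_j(s)\ge\gamma-5\eps>9\eps .
\end{equation}
Comparing (\ref{other}) with (\ref{own}) shows that the index is unique.

\emph{The components are the classes of loners with equal index.} The loner $w_i$ has index $i$ and is adjacent to every other loner of index $i$. Conversely, let $t\to s$ be loners, where $t$ has index $i$. Then (\ref{garc}) and (\ref{own}) give $g_i(s)\le9\eps$. By (\ref{other}), $s$ also has index $i$.

Thus the output has one point $t_i$ of each index. The bound on $\|t_i-w_i\|$ follows from the second inequality in (\ref{own}). For $j\ne i$ we have $u_i^T(t_i-t_j)=g_i(t_j)-g_i(t_i)\ge\gamma-8\eps$, which proves the robustness.

Finally, let $D$ be the maximum of $d(\cdot,T)$ over $S$, which is also its maximum over $\conv(S)$. Since $w_i\to t_i$, (\ref{arc}) gives $d(w_i,T)\le\eps+D/2$. By (\ref{tri}), $D\le2\eps+D/2$, and so $D\le4\eps$.
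\end{proof}

\begin{remark}
Suppose that $S$ arises by moving each point of a set by at most $\eta$, and that the $k$ vertices of the original set are $\Gamma$-robust. The moved vertices form a $(\Gamma-2\eta)$-robust $2\eta$-cover of $S$. So if $\eta<\Gamma/30$, Theorem \ref{recover} recovers $k$ and returns an $8\eta$-cover with $k$ points. No affine independence is needed, and other input points may lie arbitrarily close to the vertices.
\end{remark}

\begin{remark}
The hypothesis $\gamma>14\eps$ is optimal up to the constant. Two points at distance $\gamma$ have $\gamma$-robust $\gamma$-covers of sizes one and two, so $k$ is not determined when $\eps=\gamma$.
\end{remark}

\section{Packing and Covering for Convex Hulls}

Let $\alpha(S,\gamma)$ be the largest size of a $\gamma$-robust subset of $S$, and let $N(S,\eps)$ be the smallest size of an $\eps$-cover. A $\gamma$-robust set is its own only $\eps$-cover when $\eps<\gamma$. Together with Theorem \ref{main}, this gives the analogue of the usual inequalities between packing and covering numbers:
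\begin{equation}\label{packing}
\max_{\emptyset\ne S'\subseteq S}N(S',4\gamma)\ \le\ \alpha(S,\gamma)\ \le\ \max_{\emptyset\ne S'\subseteq S}N(S',\eps)\qquad(\eps<\gamma).
\end{equation}
If the cover may be somewhat larger than $\alpha$, the best factor can be determined exactly. The proof combines the sampling argument of Clarkson \cite{Cla} with the fixed point map of Nash \cite{Nash}.

\begin{thm}\label{threshold}
(i) In every norm, writing $\alpha=\alpha(S,\gamma)$,
\[
N(S,2\gamma)\le2\alpha(3+\log_2\alpha).
\]
(ii) For every $C<2$ there are $\gamma>0$ and $\alpha_0$ with the following property. For every $k$ there is a finite set $S$ in the maximum norm with $\alpha(S,\gamma)\le\alpha_0$ and $N(S,C\gamma)>k$.
\end{thm}

\begin{proof}
(i): For $A\subseteq S$ let $\cl(A)=\{s\in S:d(s,A)<\gamma\}$. Given a probability vector $\mu$ on $S$, a \emph{sample} is the set of values of $2\alpha-1$ independent draws from $\mu$. Let $f_s(\mu)$ be the probability that $s$ is not in the closure of a sample, and put $\bar f(\mu)=\sum_s\mu_sf_s(\mu)$.

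Among $2\alpha$ independent draws, those not in the closure of the other draws are distinct and form a $\gamma$-robust set. There are at most $\alpha$ of them, so by symmetry $\bar f(\mu)\le1/2$.

Let $h_s(\mu)=\max\{f_s(\mu)-\bar f(\mu),0\}$. The continuous map
\[
\mu\mapsto\frac{\mu+h(\mu)}{1+\sum_sh_s(\mu)}
\]
has a fixed point $\mu$ by Brouwer's theorem. At this point $h_s=\mu_s\sum_th_t$ for every $s$. Some $s$ with $\mu_s>0$ has $f_s\le\bar f$, which forces $\sum_th_t=0$. Therefore $f_s(\mu)\le1/2$ for \emph{every} $s\in S$.

Let $A$ be the union of $q=\lceil\log_2(4\alpha)\rceil$ independent samples from this $\mu$. The expected value of $\mu(S\setminus\cl(A))$ is at most $2^{-q}\le1/(4\alpha)$. Fix an outcome $A$ that achieves this bound.

Now fix $s\in S$. A new sample has a point outside $\cl(A)$ with probability at most $(2\alpha-1)/(4\alpha)<1/2$. Its closure misses $s$ with probability at most $1/2$. Hence some sample $B\subseteq\cl(A)$ has $s\in\cl(B)$, and (\ref{tri}) gives $d(s,A)<2\gamma$. Finally, $|A|\le2\alpha q\le2\alpha(3+\log_2\alpha)$.

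(ii): Choose a positive integer $q$ such that $\gamma=1+2/q$ satisfies $C\gamma<2$. By a theorem of Erd\H{o}s \cite{Erd}, there is a tournament on a finite set $V$ in which, for every set $A$ of at most $k$ vertices, some $v\notin A$ has an arc from every vertex of $A$. Define $S=\{x_w:w\in V\}\subset\mathbb{R}^V$ by
\[
x_w(v)=\begin{cases}
2&\text{if }v=w,\\
1&\text{if there is an arc from }v\text{ to }w,\\
0&\text{otherwise.}
\end{cases}
\]
For $A$ and $v$ as above, $x_v(v)=2$ and $x_a(v)=0$ for all $a\in A$. So $x_v$ is at distance at least $2>C\gamma$ from the hull of $\{x_a:a\in A\}$. This proves $N(S,C\gamma)>k$.

Any set of at least $2q+1$ vertices contains a vertex $w$ with arcs to $q$ others, say $a_1,\dots,a_q$. Let $y=q^{-1}\sum_ix_{a_i}$. In coordinate $w$, the values of $x_w$ and $y$ are $2$ and $1$. In coordinate $a_i$, they are $0$ and a number in $[0,1+1/q]$. In all other coordinates both lie in $[0,1]$. Hence $\|x_w-y\|_\infty\le1+1/q<\gamma$, and $\alpha(S,\gamma)\le2q$.
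\end{proof}

\section{Concluding Remarks}

We have shown that $\gamma$-robustness can always be enforced, at a loss of $4\gamma$ in the hull, by adding one backward pass to AVTA. Inputs with a much better robust cover allow that cover to be recovered under noise linear in the robustness. The results are theoretical, and we have not tested the algorithms numerically.

Two quantitative questions remain open. The first is the best constant in Theorem \ref{main}, which lies between $2.03$ and $4$. The second is whether the logarithm in Theorem \ref{threshold}(i) can be removed. Inequality (\ref{packing}) removes it at the factor $4$, while part (ii) shows that for general norms no bound in terms of $\alpha$ alone holds below the factor $2$.

\begin{thebibliography}{99}

\bibitem{AGKM} S. Arora, R. Ge, R. Kannan and A. Moitra. Computing a nonnegative matrix factorization, provably. In \emph{Proc. STOC}, 2012.

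\bibitem{AFM} S. Arya, G. D. da Fonseca and D. M. Mount. Economical convex coverings and applications. arXiv:2303.08349.

\bibitem{AKZ} P. Awasthi, B. Kalantari and Y. Zhang. Robust vertex enumeration for convex hulls in high dimensions. In \emph{Proc. AISTATS}, 2018. arXiv:1802.01515.

\bibitem{BKK} C. Bhattacharyya, R. Kannan and A. Kumar. Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371.

\bibitem{BHR} A. Blum, S. Har-Peled and B. Raichel. Sparse approximation via generating point sets. In \emph{Proc. SODA}, 2016. arXiv:1507.02574.

\bibitem{Chv} V. Chv\'atal. On the computational complexity of finding a kernel. Report CRM-300, Universit\'e de Montr\'eal, 1973.

\bibitem{CL} V. Chv\'atal and L. Lov\'asz. Every directed graph has a semi-kernel. In \emph{Hypergraph Seminar}, Lecture Notes in Mathematics 411, Springer, 1974.

\bibitem{Cla} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM} 42, 1995.

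\bibitem{Erd} P. Erd\H{o}s. On a problem in graph theory. \emph{Math. Gazette} 47, 1963.

\bibitem{Gil} E. G. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. \emph{SIAM J. Control} 4, 1966.

\bibitem{GE} M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. \emph{SIAM J. Sci. Comput.} 17, 1996.

\bibitem{K15} B. Kalantari. A characterization theorem and an algorithm for a convex hull problem. \emph{Ann. Oper. Res.} 226, 2015.

\bibitem{KZ} B. Kalantari and Y. Zhang. Spherical Triangle Algorithm: a fast oracle for convex hull membership queries. arXiv:1810.07346.

\bibitem{KTK} M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.} 20, 1980.

\bibitem{KOSZW} S. Kreutzer, S. Oum, P. Seymour, D. van der Zypen and D. R. Wood. Majority colourings of digraphs. \emph{Electron. J. Combin.} 24, 2017.

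\bibitem{Nash} J. Nash. Non-cooperative games. \emph{Ann. of Math.} 54, 1951.

\end{thebibliography}
\end{document}
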